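# A short proof of the Kullback–Leibler bound for generalized Golub–Kahan posterior approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Golub–Kahan bidiagonalization gives an inexpensive approximation to the posterior distribution of a Bayesian linear inverse problem. Saibaba, Chung, and Petroske bounded the Kullback–Leibler divergence between this approximation and the true posterior, using singular value inequalities, von Neumann's trace theorem, and operator monotone functions. We prove a stronger bound using only a $2\times2$ block partition, Pythagoras' theorem, and the inequality $a^2+b^2\ge 2ab$. The original statement omits a power of the regularization parameter $\lambda$. We show that, as printed, it holds for all problems exactly when $\lambda^2\ge 1/2$. The new bound holds for every $\lambda>0$ and implies the printed one on that entire range. We also give short proofs of the accompanying estimates for the covariance matrix, the information gain, and posterior samples.

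## 1 Introduction

In a large Bayesian inverse problem, the posterior covariance matrix is usually too expensive to form. A common remedy is to keep the effect of the data on a low-dimensional subspace and to retain the prior elsewhere. One then needs to know how far the resulting distribution is from the posterior.

We consider the model
$$d=As+\delta,\qquad \delta\sim\mathcal N(0,R),\qquad s\sim\rho_{\rm prior}=\mathcal N(\mu,\lambda^{-2}Q),$$
where $A\in\mathbb R^{m\times n}$, $\lambda>0$, the matrices $R$ and $Q$ are symmetric positive definite, and $s$ and $\delta$ are independent. With $H=A^\top R^{-1}A$ and $b=d-A\mu$, the posterior is $\rho_{\rm post}=\mathcal N(s_{\rm post},\Gamma_{\rm post})$, where
$$\Gamma_{\rm post}=(\lambda^2Q^{-1}+H)^{-1},\qquad s_{\rm post}=\mu+\Gamma_{\rm post}A^\top R^{-1}b .$$

Saibaba, Chung, and Petroske [1] construct an approximation $\widehat\rho_{\rm post}$ from $k$ steps of the generalized Golub–Kahan (gen-GK) bidiagonalization. Their central accuracy result [1, Theorem 3.3] concerns the Kullback–Leibler (KL) divergence and reads
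$$0\le D_{\rm KL}(\widehat\rho_{\rm post}\|\rho_{\rm post})\le\frac1{2\lambda^2}\left[\theta_k+\frac{\omega_k^2}{\lambda^2+\omega_k}\,\alpha_1^2\beta_1^2\right].\tag{1}$$
Here $\alpha_1,\beta_1$ are the first gen-GK coefficients, and $\theta_k,\omega_k$ are the trace and Frobenius norm of the error in the prior-preconditioned Hessian; see Section 2.1.

The proof in [1] splits the divergence into a trace term, a determinant term, and a term for the means. The first two are handled by a lemma that rests on multiplicative singular value inequalities, von Neumann's trace theorem, Sylvester's identity, and a log-determinant perturbation inequality. The third uses a perturbation theorem for operator monotone functions [2, Theorem X.1.1]. We keep the splitting but need none of these tools.

**Overview of main contributions.** In suitable coordinates, the approximate precision matrix is the leading block of the true one, padded with the identity. We use this as follows.

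- We give a short proof of a stronger form of (1), Theorem 3.1. The trace term is read off exactly, the determinant term follows from block elimination, and the error in the mean is bounded by evaluating one quadratic form at one vector.
- We determine when (1) is true. The proof in [1] drops a factor $\lambda^{-2}$ from $\|s_{\rm post}-s_k\|^2_{\Gamma_{\rm post}^{-1}}$. Theorem 3.1 implies the corrected inequality for every $\lambda>0$, and (1) itself for $\lambda^2\ge1/2$. For each smaller $\lambda$ we give a counterexample.
- We reprove the other three theorems of [1] by elementary arguments. One needs a similar correction in $\lambda$, and one needs a convention on square roots.

Whitening by the prior is standard in low-rank posterior approximation [3, 4], and [1] already treats the approximate Hessian as a compression of the true one. In later work, Hall-Hooper et al. [5] use $\theta_k$ to bound the error in a marginal posterior. Li [6] bounds the Förstner distance and the KL divergence for a data-space form of the bidiagonalization, with the help of two auxiliary lemmas. Our detailed comparisons are with the arXiv version of [1] only. Our treatment of the mean starts from the classical energy-norm optimality of Galerkin and conjugate gradient approximations [7]. The estimate that follows is in the spirit of the strengthened Cauchy–Schwarz inequality of multilevel methods [8]. Bounding the energy error by Lanczos coefficients and a lower bound on the spectrum is also a classical idea [9].

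Section 2 fixes notation. Sections 3 and 4 state the bounds, Section 5 gives the counterexample, and Section 6 concludes. Proofs are in Appendix A; the main theorem needs only A.1 and A.2.

## 2 Background

We write $\|z\|_M^2=z^\top Mz$ for positive definite $M$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. The $j$th standard unit vector is $e_j$. Arithmetic is exact throughout.

### 2.1 The gen-GK bidiagonalization

The gen-GK process [10] starts from $\beta_1u_1=b$ and $\alpha_1v_1=A^\top R^{-1}u_1$, and continues with
$$\beta_{i+1}u_{i+1}=AQv_i-\alpha_iu_i,\qquad \alpha_{i+1}v_{i+1}=A^\top R^{-1}u_{i+1}-\beta_{i+1}v_i .$$
The nonnegative coefficients are chosen so that $\|u_i\|_{R^{-1}}=\|v_i\|_Q=1$. Let $V_k=[v_1,\dots,v_k]$ and $U_{k+1}=[u_1,\dots,u_{k+1}]$. Let $B_k\in\mathbb R^{(k+1)\times k}$ be lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. By [10], the $v_i$ are $Q$-orthonormal and
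$$AQV_k=U_{k+1}B_k,\qquad A^\top R^{-1}U_{k+1}=V_kB_k^\top+\alpha_{k+1}v_{k+1}e_{k+1}^\top .$$
Setting $T_k=B_k^\top B_k$ and $\gamma_k=\alpha_{k+1}\beta_{k+1}$, we obtain
$$HQV_k=V_kT_k+\gamma_kv_{k+1}e_k^\top,\qquad A^\top R^{-1}b=\alpha_1\beta_1v_1.\tag{2}$$
If the process terminates at step $k$, then $\gamma_k=0$ and the term with $v_{k+1}$ is absent.

The approximate posterior of [1] is $\widehat\rho_{\rm post}=\mathcal N(s_k,\widehat\Gamma_{\rm post})$, where $\widehat H=V_kT_kV_k^\top$ and
$$\widehat\Gamma_{\rm post}=(\lambda^2Q^{-1}+\widehat H)^{-1},\qquad s_k=\mu+\alpha_1\beta_1QV_k(T_k+\lambda^2I)^{-1}e_1 .$$
With $H_Q=Q^{1/2}HQ^{1/2}$ and $\widehat H_Q=Q^{1/2}\widehat HQ^{1/2}$, the two error measures are
$$\theta_k=\operatorname{trace}(H_Q-\widehat H_Q),\qquad \omega_k=\|H_Q-\widehat H_Q\|_F .$$
We assume $1\le k<n$, since the approximation is exact for $k=n$.

### 2.2 Divergence between Gaussian distributions

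The KL divergence is nonnegative and is unchanged by an invertible affine change of variables. For Gaussian distributions on $\mathbb R^n$ with precision matrices $\widehat K$ and $K$, it is given by the standard formula
$$2D_{\rm KL}\big(\mathcal N(\widehat x,\widehat K^{-1})\,\|\,\mathcal N(x,K^{-1})\big)=\big[\operatorname{trace}(\widehat K^{-1}K)-n\big]+\log\frac{\det\widehat K}{\det K}+\|x-\widehat x\|_K^2.\tag{3}$$

## 3 Approximating the posterior distribution in gen-GK coordinates

Complete the orthonormal columns of $Q^{1/2}V_k$ to an orthogonal matrix $W$, and change variables by
$$s\mapsto L_0(s-\mu),\qquad L_0=\lambda W^\top Q^{-1/2}.$$
These matrices serve only the analysis and are never computed. The prior becomes $\mathcal N(0,I)$. The true and approximate posteriors become $\mathcal N(x,K^{-1})$ and $\mathcal N(\widehat x,\widehat K^{-1})$, where
$$K=\begin{bmatrix}K_{11}&K_{21}^\top\\K_{21}&K_{22}\end{bmatrix}\succeq I,\qquad \widehat K=\begin{bmatrix}K_{11}&0\\0&I\end{bmatrix},\qquad Kx=\widehat K\widehat x=g\equiv\frac{\alpha_1\beta_1}{\lambda}e_1,\tag{4}$$
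and $K_{11}$ is $k\times k$. Moreover,
$$\tau\equiv\operatorname{trace}(K-\widehat K)=\frac{\theta_k}{\lambda^2},\qquad \varepsilon\equiv\|K-\widehat K\|_F=\frac{\omega_k}{\lambda^2},\qquad c\equiv\|K_{21}\|_2=\frac{\gamma_k}{\lambda^2}.\tag{5}$$
These formulas follow from (2) by substitution, which is carried out in Appendix A.1.

### 3.1 Accuracy of the posterior distribution

The main result is the following.

**Theorem 3.1.** *For every $\lambda>0$, after $k$ steps of the gen-GK process,*
$$0\le D_{\rm KL}(\widehat\rho_{\rm post}\|\rho_{\rm post})\le\frac1{2\lambda^2}\left[\theta_k+\frac{\gamma_k^2\,\alpha_1^2\beta_1^2}{\lambda^2(\lambda^2+2\gamma_k)}\right]\le\frac1{2\lambda^2}\left[\theta_k+\frac1{2\lambda^2}\cdot\frac{\omega_k^2}{\lambda^2+\omega_k}\,\alpha_1^2\beta_1^2\right].\tag{6}$$
*In particular, (1) holds whenever $\lambda^2\ge1/2$.*

*Proof.* See Appendix A.2. ∎

With its missing factor restored, the argument in [1] gives the last expression in (6) with $1/\lambda^2$ in place of the inner factor $1/(2\lambda^2)$. Theorem 3.1 therefore halves that term for every $\lambda$, and Section 5 shows that the constant cannot be lowered further. The first bound in (6) also has a practical advantage: $\gamma_k$ comes directly from the iteration, whereas evaluating $\omega_k$ requires $\|H_Q\|_F$.

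### 3.2 Accuracy of the posterior covariance

The same coordinates give [1, Theorem 3.1] without change.

**Theorem 3.2.** *For every $\lambda>0$,*
$$\|\Gamma_{\rm post}-\widehat\Gamma_{\rm post}\|_F\le\lambda^{-2}\min\left\{\lambda^{-2}\omega_k\|Q\|_2,\ \frac{\omega_k\|Q\|_F}{\lambda^2+\omega_k}\right\}.$$

*Proof.* See Appendix A.4. ∎

### 3.3 Accuracy of the information gain

The information gain is $D=D_{\rm KL}(\rho_{\rm post}\|\rho_{\rm prior})$, and its gen-GK estimate is $\widehat D=D_{\rm KL}(\widehat\rho_{\rm post}\|\rho_{\rm prior})$.

**Theorem 3.3.** *For every $\lambda>0$,*
$$|D-\widehat D|\le\lambda^{-2}\left[\frac{\theta_k}{8}+\frac{\omega_k}{\lambda^2+\omega_k}\,\alpha_1^2\beta_1^2\right].$$

*Proof.* See Appendix A.4. ∎

The bound printed in [1, Theorem 3.4] has $\theta_k$ in place of $\theta_k/8$, and an extra factor $\lambda^2$ in the second summand. For $\lambda\ge1$ it follows from Theorem 3.3. For small $\lambda$ it can fail, as Section 5 shows.

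## 4 Sampling from the approximate posterior

Let $L$ be any square matrix with $L^\top L=\lambda^2Q^{-1}$, and define
$$S=L^{-1}(I+L^{-\top}HL^{-1})^{-1/2},\qquad \widehat S=L^{-1}(I+L^{-\top}\widehat HL^{-1})^{-1/2}.$$
Then $SS^\top=\Gamma_{\rm post}$ and $\widehat S\widehat S^\top=\widehat\Gamma_{\rm post}$. A single draw $\xi\sim\mathcal N(0,I)$ thus gives a sample $s=s_{\rm post}+S\xi$ from $\rho_{\rm post}$ and a sample $\widehat s=s_k+\widehat S\xi$ from $\widehat\rho_{\rm post}$.

**Theorem 4.1.** *For every $\lambda>0$ and every $\xi$,*
$$\|s-\widehat s\|_{\lambda^2Q^{-1}}\le\frac{\omega_k\,\alpha_1\beta_1}{\lambda(\lambda^2+\omega_k)}+\sqrt{\frac{\omega_k}{\lambda^2+\omega_k}}\,\|\xi\|_2 .$$

*Proof.* See Appendix A.4. ∎

This is the bound of [1, Theorem 4.1]. We have made explicit that both samples use the same $L$; the proof in [1] corresponds to $L=\lambda Q^{-1/2}$ for both.

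## 5 A two-dimensional example

Fix $\lambda>0$. For parameters $t,r>0$, take $k=1$ and
$$\mu=0,\qquad R=I,\qquad Q=\lambda^2I,\qquad A=\begin{bmatrix}t&0\\t&t^2\end{bmatrix},\qquad d=\frac rt\,e_1 .$$
Then $v_1=e_1/\lambda$, so we may take $W=I$, and
$$K=\begin{bmatrix}1+2t^2&t^3\\t^3&1+t^4\end{bmatrix},\qquad g=re_1,\qquad \tau=t^4,\qquad \varepsilon^2=t^6(2+t^2).$$
The residual is $K(x-\widehat x)=-rt^3(1+2t^2)^{-1}e_2$, and $e_2^\top K^{-1}e_2=(1+2t^2)/\det K$. Hence (3) gives
$$2D_{\rm KL}(\widehat\rho_{\rm post}\|\rho_{\rm post})=t^4+\log\frac{1+2t^2}{\det K}+\frac{r^2t^6}{(1+2t^2)\det K}.$$

Inequality (1) asserts that this is at most $t^4+\lambda^2r^2\varepsilon^2/(1+\varepsilon)$. If that holds for all $r$, then dividing by $r^2$ and letting $r\to\infty$ yields
$$\lambda^2\ge\frac{1+\varepsilon}{(2+t^2)(1+2t^2)\det K}.$$
The right side tends to $1/2$ as $t\to0$. Together with Theorem 3.1, this shows that **(1) holds for all problems if and only if $\lambda^2\ge1/2$.** The same limits show that the inner factor $1/(2\lambda^2)$ in (6) cannot be replaced by a smaller number, for any $\lambda$.

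For a numerical instance, take $t=1$, $r=10$, and $\lambda=0.1$. The divergence is about $3.58$, while the right side of (1) is about $1.05$. In the same instance,
$$|D-\widehat D|=\tfrac12\left(\tfrac{80}9-\tfrac13+\log\tfrac53\right)\approx4.53,$$
while the bound printed in [1, Theorem 3.4] is about $1.63$.

## 6 Conclusions

The KL bound for the gen-GK posterior follows from three facts about the whitened problem. The true precision matrix dominates the identity, the approximation keeps its leading block, and the right-hand side is supported in that block. Using these facts directly shortens the proof, gives the best constant in the $\omega_k$ term, and allows $\omega_k$ to be replaced by a product of two bidiagonalization coefficients. The analysis assumes exact orthogonality and does not address rounding errors.

## Appendix A. Proofs

### A.1 Derivation of (4) and (5)

Let $E=W^\top Q^{1/2}V_k$, which consists of the first $k$ columns of the identity. The change of variables sends a precision matrix $P$ to $L_0^{-\top}PL_0^{-1}$, where $L_0^{-1}=\lambda^{-1}Q^{1/2}W$. The prior precision therefore becomes $I$, and
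$$K=I+\lambda^{-2}W^\top H_QW\succeq I,\qquad \widehat K=I+\lambda^{-2}W^\top\widehat H_QW=I+\lambda^{-2}ET_kE^\top .$$
This gives the values of $\tau$ and $\varepsilon$. Multiplying the first relation in (2) by $W^\top Q^{1/2}$ gives
$$(W^\top H_QW)E=ET_k+\gamma_k\,(W^\top Q^{1/2}v_{k+1})\,e_k^\top .$$
The vector $W^\top Q^{1/2}v_{k+1}$ has unit length and its first $k$ entries vanish. Hence $K_{11}=I+\lambda^{-2}T_k$ and $c=\lambda^{-2}\gamma_k$. Finally, the means satisfy
$$Kx=L_0^{-\top}A^\top R^{-1}b=g,\qquad \widehat x=L_0(s_k-\mu)=\lambda^{-1}\alpha_1\beta_1EK_{11}^{-1}e_1=\widehat K^{-1}g .$$

### A.2 Proof of Theorem 3.1

We take the three terms of (3) in order.

*Trace.* The diagonal blocks of $\widehat K^{-1}K$ are $I$ and $K_{22}$, so the first term equals $\operatorname{trace}(K_{22}-I)=\tau$.

*Determinant.* Let $C=K_{22}-K_{21}K_{11}^{-1}K_{21}^\top$. By block elimination, $\det K=\det\widehat K\,\det C$, and $C^{-1}$ is the trailing block of $K^{-1}\preceq I$. Thus $\det C\ge1$, and the second term is at most $0$.

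*Mean.* Let $\mathcal V=\operatorname{span}\{e_1,\dots,e_k\}$, and write $x=p+w$ with $p\in\mathcal V$ and $w\perp\mathcal V$. By (4), $\widehat x\in\mathcal V$ and $K(x-\widehat x)=(\widehat K-K)\widehat x\perp\mathcal V$. So $\widehat x$ is the point of $\mathcal V$ nearest to $x$ in the $K$-norm, and
$$\|x-\widehat x\|_K\le\|x-p\|_K=\|w\|_K .$$
Since $g\in\mathcal V$, we have $w^\top Kx=w^\top g=0$, and therefore $\|w\|_K^2=-w^\top Kp\le c\,\|p\|_2\|w\|_2$. Pythagoras' theorem and $K\succeq I$ now give
$$\begin{aligned}c^2\|x\|_K^2+\|w\|_K^2=\|cx+w\|_K^2&\ge c^2\|p\|_2^2+(1+c)^2\|w\|_2^2\\&\ge2(1+c)\,c\,\|p\|_2\|w\|_2\ \ge\ 2(1+c)\|w\|_K^2 .\end{aligned}$$
Thus $(1+2c)\|w\|_K^2\le c^2\|x\|_K^2=c^2g^\top K^{-1}g\le c^2\|g\|_2^2$.

Adding the three terms, we obtain
$$2D_{\rm KL}(\widehat\rho_{\rm post}\|\rho_{\rm post})\le\tau+\frac{c^2}{1+2c}\|g\|_2^2\le\tau+\frac{\varepsilon^2}{2(1+\varepsilon)}\|g\|_2^2 .$$
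The last step holds because $c^2/(1+2c)$ increases with $c$, and $c\le\varepsilon/\sqrt2$ since both $K_{21}$ and $K_{21}^\top$ are blocks of $K-\widehat K$. Substituting (5) and $\|g\|_2=\alpha_1\beta_1/\lambda$ gives (6). ∎

### A.3 A lemma for the remaining bounds

The following inequalities are known, and [1] obtains them from [2, Section X.1]. We include the standard direct arguments.

**Lemma A.1.** *Let $X,Y\succeq I$ be symmetric, and let $\varepsilon=\|X-Y\|_F$. Then*
$$\|X^{-1}-Y^{-1}\|_F\le\varepsilon,\qquad \|X^{-1/2}-Y^{-1/2}\|_2^2\le\|X^{-1}-Y^{-1}\|_2\le\frac{\varepsilon}{1+\varepsilon}.$$

*Proof.* The first inequality follows from $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.

For the last, note that $X\preceq Y+\varepsilon I\preceq(1+\varepsilon)Y$. Inversion reverses this order, so
$$Y^{-1}-X^{-1}\preceq\frac{\varepsilon}{1+\varepsilon}Y^{-1}\preceq\frac{\varepsilon}{1+\varepsilon}I .$$
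The same holds with $X$ and $Y$ exchanged.

For the middle inequality, put $F=X^{-1/2}$ and $G=Y^{-1/2}$. Let $z$ be a unit eigenvector of $F-G$ whose eigenvalue $\eta$ has the largest modulus. Since $F^2-G^2=F(F-G)+(F-G)G$,
$$|z^\top(F^2-G^2)z|=|\eta|\,(z^\top Fz+z^\top Gz)\ge|\eta|\,|z^\top(F-G)z|=\eta^2 .\qquad∎$$

### A.4 Proofs for Sections 3.2, 3.3, and 4

We apply Lemma A.1 to $K$ and $\widehat K$, noting that $\varepsilon/(1+\varepsilon)=\omega_k/(\lambda^2+\omega_k)$. In particular,
$$\|x-\widehat x\|_2=\|(K^{-1}-\widehat K^{-1})g\|_2\le\frac{\varepsilon}{1+\varepsilon}\|g\|_2.\tag{7}$$

*Proof of Theorem 3.2.* With $\Delta=W(K^{-1}-\widehat K^{-1})W^\top$, we have $\Gamma_{\rm post}-\widehat\Gamma_{\rm post}=\lambda^{-2}Q^{1/2}\Delta Q^{1/2}$. By the Cauchy–Schwarz inequality,
$$\|Q^{1/2}\Delta Q^{1/2}\|_F^2=\operatorname{trace}\big((\Delta Q)^2\big)\le\|\Delta Q\|_F^2 .$$
The norm $\|\Delta Q\|_F$ is at most $\|\Delta\|_F\|Q\|_2$ and at most $\|\Delta\|_2\|Q\|_F$. Lemma A.1 bounds both norms of $\Delta$ as required. ∎

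*Proof of Theorem 3.3.* Let $\kappa_i$ and $\widehat\kappa_i$ be the eigenvalues of $K$ and $\widehat K$ in decreasing order, and let $f(t)=1/t+\log t$. By (3),
$$2(D-\widehat D)=\sum_{i=1}^n\big(f(\kappa_i)-f(\widehat\kappa_i)\big)+(x-\widehat x)^\top(x+\widehat x).$$
Cauchy's interlacing theorem says that the $i$th largest eigenvalue of a symmetric matrix is at least that of any principal submatrix of order at least $i$. This gives $\kappa_i\ge\widehat\kappa_i\ge1$ for $i\le k$. For $i>k$ we have $\kappa_i\ge1=\widehat\kappa_i$.

Since $0\le f'\le1/4$ on $[1,\infty)$, the sum lies in $[0,\tau/4]$. By (7) and $\|x\|_2,\|\widehat x\|_2\le\|g\|_2$, the last term has modulus at most $2\varepsilon\|g\|_2^2/(1+\varepsilon)$. Now substitute (4) and (5). ∎

*Proof of Theorem 4.1.* Since $L^\top L=L_0^\top L_0$, we can write $L=OL_0$ with $O$ orthogonal. Then $I+L^{-\top}HL^{-1}=OKO^\top$, so $L_0S=K^{-1/2}O^\top$. Likewise, $L_0\widehat S=\widehat K^{-1/2}O^\top$. Therefore
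$$\|s-\widehat s\|_{\lambda^2Q^{-1}}=\|L_0(s-\widehat s)\|_2\le\|x-\widehat x\|_2+\|K^{-1/2}-\widehat K^{-1/2}\|_2\,\|\xi\|_2 .$$
Bound the first term by (7) and the second by Lemma A.1. ∎
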